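# Unless P = NP, Constant-Factor Individually Fair Clustering Needs Distance Factor 3

Claude

*Autonomous unpublished manuscript*

**Abstract** In individually fair clustering, we choose $k$ of $n$ points of a metric space as facilities, and each point asks for a facility within the radius of its $n/k$ nearest points. These requests can always be met within a factor of 2. Within a factor of 3, they can be met together with a constant-factor approximation of the $k$-median or $k$-means cost. We prove that the factor 3 is optimal: for every smaller factor, approximating the cost within any constant is NP-hard. We then refine this result in two ways, assuming P ≠ NP. If the radii differ by a factor of at most $\lambda>1$, then the infimum of the distance factors compatible with a constant cost factor is $\min\{1+\lambda,3\}$. If $(1+\delta)k$ facilities may be opened, then for every distance factor in $[2,3)$, the best approximation ratio for the $\ell_p$ cost is $\Theta(\delta^{-1/p})$ as $\delta\to0$.

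## 1 Introduction

The $k$-center problem protects the client who travels farthest, and the $k$-median problem minimizes total travel. Alamdari and Shmoys [1] combined these goals by adding a common distance threshold to the $k$-median problem. Their algorithm violates the threshold by a factor of 4 and approximates the cost within a factor of 8. We call this a $(4,8)$-bicriteria approximation algorithm (the definition is in Section 2). Kamiyama [10] replaced the bound $k$ by a matroid constraint and obtained the factors $(11,16)$. Bajpai and Chekuri [2] improved them to $(9,8)$, and obtained $(21,12)$ when each client has its own threshold.

The most studied model with individual thresholds is that of Jung, Kannan, and Lutz [9]. Each of $n$ points is both a client and a possible facility, and its threshold is the radius of the smallest ball around it that contains $n/k$ points. If the cost is ignored, then a greedy algorithm meets all thresholds within a factor of 2 [9, 14]. Together with a constant cost factor, Mahabadi and Vakilian [12] achieved distance factor 7, Chakrabarty and Negahbani [3] achieved 8 with a smaller cost factor, and Vakilian and Yalçıner [16] achieved 3.

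When facilities may be opened only at prescribed locations, the factor 3 is known to be necessary. See Hochbaum and Shmoys [8] for the $k$-supplier problem, and Dabas, Khuller, and Maiti [6] for individually fair facility location. These reductions rely on forbidding facilities at clients, so they do not apply to the model of [9]. In that model, distance factor 2 and a constant cost factor are each attainable separately. As far as we know, it has been open whether the factor 3 is needed to have both.

In this paper, we prove that it is needed unless P = NP, even if the thresholds take only the values 1 and 2. We also determine how the critical distance factor depends on the ratio between the thresholds, and how much additional facilities can help.

## 2 Preliminaries

### 2.1 Notation and known results

We write $[m]:=\{1,\dots,m\}$. For a vector $y$ and an index set $S$, we write $y(S):=\sum_{v\in S}y(v)$, and similarly $x(u,S):=\sum_{v\in S}x(u,v)$. A *vertex cover* of a hypergraph is a vertex set that meets every edge. The *density* of a graph on $m$ vertices is its number of edges divided by $\binom m2$.

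**Lemma 1** (Dinur, Guruswami, Khot, and Regev [7]) *Fix an integer $R\ge3$ and $\gamma>0$. For an $R$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish the following cases.*

(H1) *Some vertex cover has at most $(1/(R-1)+\gamma)n$ vertices.*

(H2) *Every set of at least $\gamma n$ vertices contains an edge.*

*Almost-ETH* is the hypothesis that, for every $\gamma>0$, 3SAT on $n$ variables cannot be solved in $O(2^{n^{1-\gamma}})$ time. We use it only in Theorem 2.

**Lemma 2** (Manurangsi [13, Theorem 1]) *Assume Almost-ETH, and fix $\gamma\in(0,1)$. Given a graph on $n$ vertices and an integer $\kappa\le n$, no polynomial-time algorithm distinguishes the case in which there is a $\kappa$-clique from the case in which every subgraph on $\kappa$ vertices has density at most $2^{-(\log n)^{1-\gamma}}$.*

The next lemma is a standard consequence of matching theory.

**Lemma 3** *Let each edge $e$ of a loopless multigraph have a cost $c(e)\ge0$ and a value $a(e)\ge0$. Suppose that the values at each vertex sum to at most $2/3$. Then we can find in polynomial time a matching with exactly $\lfloor\sum_e a(e)\rfloor$ edges and cost at most $\sum_e c(e)a(e)$.*

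*Proof* The edges inside an odd set $S$ with $|S|\ge3$ have total value at most $|S|/3\le(|S|-1)/2$. By Edmonds' description of the matching polytope [15, Chapter 25], $a$ is a convex combination of matchings.

Let $c_j$ be the minimum cost of a matching with $j$ edges. Such a matching can be computed by a weighted matching algorithm. The sequence $c_j$ is non-decreasing. Two matchings of sizes $j-1$ and $j+1$ can be exchanged along an augmenting path to give two matchings of size $j$, so $2c_j\le c_{j-1}+c_{j+1}$. The lemma follows by applying Jensen's inequality to the linear interpolation of this sequence. □

### 2.2 Problem formulation

Fix a positive integer $p$. An instance consists of a finite set $V$ with a metric $d$, demands $\omega(u)\ge0$, thresholds $r(u)\ge0$, and a positive integer $k$. All input numbers are rational. Define

$$
\mathsf B(u,a):=\{v\in V\mid d(u,v)\le a\},\qquad
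\mathrm{cost}(X):=\Big(\sum_{u\in V}\omega(u)\,d(u,X)^p\Big)^{1/p},
$$

where $d(u,X):=\min_{v\in X}d(u,v)$ and $d(u,\emptyset):=\infty$. For $p=1$ this is the $k$-median cost. For $p=2$ it is the square root of the $k$-means cost.

A set $X\subseteq V$ is *$\rho$-feasible* if $d(u,X)\le\rho\,r(u)$ for all $u\in V$. Let $\mathsf{Opt}$ be the minimum cost of a 1-feasible set of size at most $k$, with $\mathsf{Opt}:=\infty$ if there is none.

A *$(\rho,\beta)$-bicriteria approximation algorithm with surplus $\delta$* returns a $\rho$-feasible set $X$ with $|X|\le(1+\delta)k$ and $\mathrm{cost}(X)\le\beta\,\mathsf{Opt}$. It may return **null** if $\mathsf{Opt}=\infty$. We call it a *$(\rho,\beta)$-algorithm* for short. The surplus is 0 unless it is mentioned.

An instance is *fair* if $\omega\equiv1$ and

$$
r(u)=\min\{a\ge 0 : |\mathsf B(u,a)|\ge|V|/k\}\qquad(u\in V).
$$

It has *spread at most $\lambda$* if $0<r(u)\le\lambda r(v)$ for all $u,v\in V$. Spread 1 is the common threshold of [1].

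Our results are the following.

- Let $1<\lambda\le2$ and $\rho<1+\lambda$. Unless P = NP, there is no polynomial-time $(\rho,O(1))$-algorithm for fair instances with thresholds in $\{1,\lambda\}$. With a small surplus $\delta$, the cost factor must be $\Omega(\delta^{-1/p})$ (Theorem 1).
- Under Almost-ETH, for $\rho<3$ and no surplus, even the cost factor $2^{(\log|V|)^{1-\gamma}}$ is impossible in polynomial time (Theorem 2).
- For spread at most $\lambda\le2$ and $0<\varepsilon\le1$, there is a polynomial-time $(1+\lambda+\varepsilon,118/\varepsilon)$-algorithm (Theorem 3).

Corollary 1 combines these with known upper bounds.

## 3 Hardness

The difficulty is that a facility may be opened at a client. Such a facility is within distance 2 of every client that shares a neighbor with it, so it acts like facilities at all of its neighbors. We cannot forbid this, but we can make it expensive. Our instances contain slightly more than $k$ heavily populated towns, so each facility outside the towns leaves one more town without a facility. We arrange that a few well-chosen outside facilities suffice in one case, whereas many are needed in the other, wherever they are placed.

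A *release system* consists of a set $A$ of *towns*, a set $W$ of *sites*, a non-empty set $G$ of *guards*, and positive integers $b$ and $\sigma$. Each guard $g$ belongs to one town and has a set $W_g\subseteq W$ of exactly $b$ sites. We require

$$
16\sigma\le|A|,\qquad 2|W|\le b|A|. \tag{1}
$$

A set $U\subseteq W$ *releases* a town if $U$ meets $W_g$ for every guard $g$ of that town. For $\Lambda>0$, we consider two cases.

(R1) Some set of at most $\sigma$ sites releases at least $4\sigma$ towns.

(R2) Every set that releases at least $\sigma$ towns has more than $\Lambda b\sigma$ sites.

The factor $b$ in (R2) accounts for facilities opened at guards.

### 3.1 Construction of a fair instance

Fix a rational $\lambda\in(1,2]$ and a release system. Define

$$
\Gamma:=|G|+1,\qquad J:=8\sigma\Gamma,\qquad P:=b|A|\Gamma,\qquad k:=|A|-3\sigma+1.
$$

Then $b|A|J=8\sigma P$. By (1), we have $bJ\le P/2$ and $|W|J\le4\sigma P$.

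The set $V$ has exactly $kP$ points. It consists of a *cluster* of $P-bJ$ points for each town, a *cluster* of $J$ points for each site, one point for each guard, and a set $H$ of all remaining points. The number of points outside the town clusters is

$$
kP-|A|(P-bJ)=(5\sigma+1)P. \tag{2}
$$

Since $|W|J\le4\sigma P$ and $|G|\le\sigma P$, the set $H$ is well defined and $|H|\ge P$.

Let $d$ be the shortest-path metric of the graph with the following edges.

- Two points of the same cluster are joined by an edge of length $1/|V|$.
- Each guard $g$ is joined by edges of length 1 to all points of its town and of the sites in $W_g$.
- Two points of $H$ are joined by an edge of length 1.
- Each point of $H$ is joined to each point of every cluster by an edge of length $\lambda$.

We take the fair instance defined by $V$, $d$, and $k$. Its size is polynomial in that of the release system.

**Lemma 4** *Guards and points of $H$ have threshold 1. Points of clusters have threshold $\lambda$.*

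*Proof* We have $|V|/k=P>1$. A guard or a point of $H$ has no other point at distance less than 1. The unit ball around a guard contains $(P-bJ)+bJ$ cluster points, and the unit ball around a point of $H$ contains $H$. This proves the first statement.

Let $u$ be a cluster point. Since $\lambda\le2$, a point at distance less than $\lambda$ from $u$ is in the same cluster or is a guard. The number of such points is at most $\max\{P-bJ,J\}+|G|$. This is less than $P$, because $|G|<J\le P/2$. On the other hand, $\mathsf B(u,\lambda)$ contains $H$. □

**Lemma 5** *If* (R1) *holds, then $\mathsf{Opt}^p\le11\cdot2^p\sigma P$.*

*Proof* Let $U$ be as in (R1), and fix $4\sigma$ towns released by $U$. Let $X$ consist of one point of every other town, one point of every site in $U$, and one point of $H$. Then $|X|\le k$.

Every guard has a point of $X$ in its town or in one of its sites. The chosen point of $H$ serves all points other than guards within their thresholds. Hence $X$ is 1-feasible.

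The points of the towns that meet $X$ contribute at most 1 to $\mathrm{cost}(X)^p$ in total. By (2), there are at most $4\sigma P+(5\sigma+1)P\le10\sigma P$ other points, and each contributes at most $2^p$. □

**Lemma 6** *Suppose that* (R2) *holds and $\rho<1+\lambda$. Then every $\rho$-feasible set $X$ with $|X|\le k+\sigma$ satisfies $\mathrm{cost}(X)^p>\Lambda\sigma P/2$.*

*Proof* Let $Z$ be the set of towns whose clusters do not meet $X$. Let $X'$ be the set of points of $X$ outside the town clusters. Since $k+\sigma\le|A|-\sigma$,

$$
|X'|\le|X|-(|A|-|Z|)\le|Z|-\sigma. \tag{3}
$$

Let $U$ consist of the sites whose clusters meet $X$, together with the sites in $W_g$ for all guards $g\in X$. Then $|U|\le b|X'|\le b|Z|$.

By (3), at least $\sigma$ towns of $Z$ have none of their guards in $X$. We show that $U$ releases each such town $a$. Let $g$ be a guard of $a$. By Lemma 4, there is a path of length less than $1+\lambda\le3$ from $g$ to some $v\in X$. This path avoids $H$ and has at most two edges of length 1. Hence $v$ lies in a cluster adjacent to $g$, or is a guard adjacent to such a cluster. By the choice of $a$, this cluster is not the cluster of $a$. It therefore belongs to a site in $W_g$, and this site is in $U$.

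Now (R2) gives $|Z|>\Lambda\sigma$. Each town of $Z$ has at least $P/2$ points, all at distance at least 1 from $X$. □

**Lemma 7** *Suppose that $\rho<1+\lambda$, $0\le\delta\le\sigma/|A|$, and $\beta\le\frac12(\Lambda/22)^{1/p}$. Then one call of a $(\rho,\beta)$-algorithm with surplus $\delta$ on the above instance distinguishes* (R1) *from* (R2).

*Proof* We have $(1+\delta)k\le k+\sigma$. Under (R1), Lemma 5 shows that the algorithm returns a $\rho$-feasible set $X$ with $|X|\le k+\sigma$ and $\mathrm{cost}(X)^p\le\Lambda\sigma P/2$. Under (R2), Lemma 6 shows that no such set exists. □

### 3.2 Construction of a release system from a hypergraph

The gap in Lemma 1 is less than the edge size $R$. If the edges themselves were the sets $W_g$, then the factor $b$ in (R2) would cancel the whole gap. We therefore use $R$-tuples of vertices as sites. The gap becomes about $R^R$. A guard fixes one coordinate, so it needs only $R^{R-1}$ sites, and a factor of order $R$ remains.

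Fix $R\ge6$ and $\gamma:=1/(50R^2)$. Let $(N,E)$ be a hypergraph from Lemma 1, and let $n:=|N|$. Taking disjoint copies preserves (H1) and (H2), so we may assume that $t:=n/(R-2)$ is an integer. Under (H1), there is then a vertex cover with exactly $t$ vertices.

We define *$j$-trees*, which are subsets of $N^j$, by recursion. The only 0-tree is the set containing the empty tuple. For $j\ge1$, a $j$-tree is a set

$$
\bigcup_{v\in e}\{v\}\times T_v,
$$

where $e\in E$ and each $T_v$ is a $(j-1)$-tree. Every $j$-tree has exactly $R^j$ elements.

**Lemma 8** *For every $j\ge0$, the following statements hold.*

(a) *If $C$ is a vertex cover, then $C^j$ meets every $j$-tree.*

(b) *Under* (H2), *a subset of $N^j$ that contains no $j$-tree has at most $j\gamma n^j$ elements.*

*Proof* We use induction on $j$. Both statements are clear for $j=0$. For (a), choose $v\in C\cap e$ and apply the induction hypothesis to $T_v$.

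For (b), let $Q\subseteq N^j$ contain no $j$-tree, and put $Q_v:=\{w\in N^{j-1}\mid(v,w)\in Q\}$. Consider the vertices $v$ for which $Q_v$ contains a $(j-1)$-tree. They contain no edge, so there are fewer than $\gamma n$ of them. They account for at most $\gamma n^j$ elements of $Q$. By induction, the other vertices account for at most $(j-1)\gamma n^j$ elements. □

Define

$$
W:=N^R,\qquad A:=N\times[4t^{R-1}],\qquad b:=R^{R-1},\qquad\sigma:=t^R.
$$

A town $(v,c)$ has one guard for each position $i\in[R]$ and each $(R-1)$-tree $T$. The sites of this guard are obtained by inserting $v$ at position $i$ in every tuple of $T$.

We have $|A|=4(R-2)\sigma$ and $|W|=(R-2)^R\sigma$, so (1) holds. Since $R$ is a constant, the trees have constant size, and the system can be constructed in polynomial time.

**Lemma 9** (H1) *implies* (R1), *and* (H2) *implies* (R2) *with $\Lambda=R/60$.*

*Proof* Let $C$ be a vertex cover with $t$ vertices. The set $C^R$ has $\sigma$ sites. By Lemma 8(a), it releases all $4\sigma$ towns $(v,c)$ with $v\in C$. This proves the first statement.

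Now assume (H2), and let $U$ release at least $\sigma$ towns. Let $S$ be the set of first coordinates of these towns. Then $|S|\ge t/4\ge n/(4R)$. Hence the number of tuples in $N^R$ with some coordinate in $S$ is at least

$$
\Big(1-\Big(1-\frac1{4R}\Big)^R\Big)n^R\ge(1-e^{-1/4})\,n^R>0.22\,n^R.
$$

Fix $v\in S$ and $i\in[R]$. Take the tuples outside $U$ whose $i$th coordinate is $v$, and delete that coordinate. The resulting set contains no $(R-1)$-tree, because $U$ releases a town $(v,c)$. By Lemma 8(b), it has at most $R\gamma n^{R-1}$ elements.

Summing over $v$ and $i$, at most $R^2\gamma n^R=0.02\,n^R$ tuples with a coordinate in $S$ lie outside $U$. Therefore

$$
|U|>\frac{n^R}{5}=\frac R5\Big(1-\frac2R\Big)^Rb\sigma>\frac R{60}\,b\sigma,
$$

where we used $(1-2/R)^R\ge(2/3)^6>1/12$. □

**Theorem 1** *Assume P ≠ NP. Fix a rational $\lambda\in(1,2]$ and $\rho<1+\lambda$. The following statements hold even for fair instances whose thresholds lie in $\{1,\lambda\}$.*

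(a) *For every constant $\beta$, there is no polynomial-time $(\rho,\beta)$-algorithm.*

(b) *For every fixed $\delta\in(0,1/16]$, there is no polynomial-time $\big(\rho,\frac12(5280\,\delta)^{-1/p}\big)$-algorithm with surplus $\delta$.*

*Proof* For (b), put $R:=\lfloor1/(4\delta)\rfloor+2\ge6$. Then $\delta\le1/(4(R-2))=\sigma/|A|$, and $\Lambda/22=R/1320\ge1/(5280\,\delta)$. Thus (b) follows from Lemmas 1, 7, and 9. Statement (a) follows by taking $\delta$ small enough. □

### 3.3 Construction of a release system from a graph

Let $(N,E)$ be a graph on $n$ vertices. Suppose that $16\le\kappa\le n$ and $|E|\ge\binom\kappa2$. Define

$$
m:=\lfloor(\kappa-1)/8\rfloor\ge\kappa/16,\qquad W:=N\times[m],\qquad b:=1,\qquad\sigma:=\kappa m.
$$

Each edge $e$ is a town, with one guard for each site in $e\times[m]$. We add $16|W|$ further towns, each with one guard for each site in $W$. Since $\sigma\le|W|$, condition (1) holds.

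**Lemma 10** *If there is a $\kappa$-clique, then* (R1) *holds. If $\Lambda\ge1$ and every subgraph on $\kappa$ vertices has density less than $1/(8\Lambda^2)$, then* (R2) *holds.*

*Proof* For a $\kappa$-clique $C$, the set $C\times[m]$ has $\sigma$ sites and releases at least $\binom\kappa2\ge4\sigma$ towns.

Suppose that (R2) fails, so some $U$ with $|U|\le\Lambda\sigma$ releases at least $\sigma$ towns. Put $S:=\{v\in N\mid\{v\}\times[m]\subseteq U\}$. Then $|S|\le\Lambda\kappa$. If one of the added towns is released, then $S=N$. Otherwise, all released towns are edges inside $S$. In both cases, $S$ spans at least $\sigma$ edges.

If $|S|<\kappa$, enlarge $S$ to $\kappa$ vertices. The subgraph on $S$ has density at least $2\sigma/(\Lambda\kappa)^2\ge1/(8\Lambda^2)$. By averaging, so does some subgraph on exactly $\kappa$ vertices. □

**Theorem 2** *Assume Almost-ETH. For every $\rho<3$ and $\gamma\in(0,1)$, there is no polynomial-time $\big(\rho,2^{(\log|V|)^{1-\gamma}}\big)$-algorithm for fair instances.*

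*Proof* We use Lemma 2 with $\gamma/2$ in place of $\gamma$. Inputs with $\kappa<16$, with $|E|<\binom\kappa2$, or with bounded $n$ can be decided directly. For the others, put $\theta:=2^{-(\log n)^{1-\gamma/2}}$ and $\Lambda:=\lfloor1/(3\sqrt\theta)\rfloor\ge1$. Then $\theta<1/(8\Lambda^2)$, so Lemma 10 applies.

The instance of Section 3.1 with $\lambda=2$ has $|V|\le n^{O(1)}$. Hence $2^{(\log|V|)^{1-\gamma}}\le\frac12(\Lambda/22)^{1/p}$ for large $n$, and the theorem follows from Lemma 7. □

## 4 Linear Programming Relaxation and Preprocessing

From now on, the demands and thresholds are arbitrary. We use the following relaxation (cf. [1, 2, 10]).

$$
\begin{array}{ll}
\text{Minimize}&\sum_{u,v\in V}\omega(u)\,d(u,v)^p\,x(u,v)\\
\text{subject to}&x(u,V)=1\quad(u\in V)\\
&0\le x(u,v)\le y(v)\quad(u,v\in V)\\
&x(u,v)=0\quad(u,v\in V,\ d(u,v)>r(u))\\
&y(V)\le k.
\end{array} \tag{4}
$$

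If (4) is infeasible, we return **null**. Otherwise, let $(x,y)$ be an optimal solution, and define

$$
\mathsf C(u):=\Big(\sum_{v\in V}d(u,v)^p\,x(u,v)\Big)^{1/p}.
$$

Then $\sum_u\omega(u)\mathsf C(u)^p\le\mathsf{Opt}^p$. All comparisons involving $\mathsf C(u)$ below can be made exactly by taking $p$th powers. Markov's inequality gives

$$
x\big(u,V\setminus\mathsf B(u,a\mathsf C(u))\big)<a^{-p}\qquad(a>0), \tag{5}
$$

where the left side is 0 if $\mathsf C(u)=0$.

The next lemma shows that Theorem 1(b) has the right order. It combines the filtering of Lin and Vitter [11] with the greedy algorithm of Plesník [14], using truncated radii as in [2, 3, 10]. We claim no novelty for it.

**Lemma 11** *For every rational $\delta>0$, there is a polynomial-time $(2,2(1+1/\delta)^{1/p})$-algorithm with surplus $\delta$.*

*Proof* Put $r'(u):=\min\{r(u),(1+1/\delta)^{1/p}\mathsf C(u)\}$. By (4) and (5), $y(\mathsf B(u,r'(u)))>1/(1+\delta)$. Scan the points in non-decreasing order of $r'$, and select a point if its ball is disjoint from those of the points already selected. Fewer than $(1+\delta)k$ points are selected, and every $u$ is within distance $2r'(u)$ of one of them. □

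For the rest of the paper, suppose that the spread is at most $\lambda\le2$, and fix a rational $\varepsilon\in(0,1]$. After scaling, $1\le r(u)\le\lambda$ for all $u$. We call $u$ *cheap* if $14\,\mathsf C(u)\le\varepsilon$.

We consolidate the demands of the cheap points in the manner of [4, 10]. Start with $D:=\emptyset$, and scan the cheap points in non-decreasing order of $\mathsf C$. If some $s\in D$ satisfies $d(u,s)\le14\,\mathsf C(u)$, then set $\pi(u):=s$. Otherwise, add $u$ to $D$ and set $\pi(u):=u$. For $s\in D$, define

$$
\overline\omega(s):=\omega(\pi^{-1}(s)),\qquad\mathsf K(s):=\mathsf B(s,7\,\mathsf C(s)).
$$

**Lemma 12** *The following statements hold.*

(a) *Distinct $s,s'\in D$ satisfy $d(s,s')>14\max\{\mathsf C(s),\mathsf C(s')\}$. In particular, the sets $\mathsf K(s)$ are disjoint.*

(b) *Each $\mathsf K(s)$ has radius at most $\varepsilon/2$, and $x(s,V\setminus\mathsf K(s))\le1/7$.*

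(c) $\sum_{s\in D}\overline\omega(s)\mathsf C(s)^p\le\mathsf{Opt}^p$.

*Proof* Statement (a) follows from the order of the scan. Statement (b) follows from the definition of cheap points and (5). Statement (c) follows from $\mathsf C(\pi(u))\le\mathsf C(u)$. □

## 5 Algorithm

We would like to open $D$ and then serve the remaining points greedily. This may exceed the budget, because several points of $D$ can rely on the same fractional facility. We recover the excess by replacing pairs of such points with a single facility near both. Pairing consolidated clients is a familiar device in $k$-median rounding [5]. Here the number of pairs is determined by the shared fractional mass, so that enough budget remains for the greedy step.

### 5.1 Construction of a matching

Define $h(v):=s$ if $v\in\mathsf K(s)$ for some $s\in D$, and $h(v):=v$ otherwise. For $s\in D$ and $q\in h(V)$, define

$$
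z(s,q):=\begin{cases}x(s,h^{-1}(q))&\text{if }q\ne s\\ 1/7&\text{if }q=s.\end{cases}
$$

Lemma 12(b) gives $\sum_{q\ne s}z(s,q)\le1/7$.

**Lemma 13** *If $z(s,q)>0$, then $d(s,q)\le\lambda+\varepsilon/2$. Moreover, $\sum_qz(s,q)\,d(s,q)^p\le2^p\mathsf C(s)^p$ for every $s\in D$.*

*Proof* Only points $q\ne s$ matter. If $z(s,q)>0$, then some $v\in h^{-1}(q)$ has $x(s,v)>0$. We have $d(s,v)\le\lambda$ and $d(v,q)\le\varepsilon/2$, which proves the first statement.

For every $v\in h^{-1}(q)$, either $v=q$, or $q\in D$ and $d(v,q)\le7\,\mathsf C(q)<d(s,q)/2$. Hence $d(s,q)\le2d(s,v)$. Taking $p$th powers and summing with the weights $x(s,v)$ proves the second statement. □

We define a multigraph on $D$. For each $q\in h(V)$, list the points $s\in D$ with $z(s,q)>0$ as $s_1,s_2,\dots$ in non-increasing order of $z(s,q)$. If $q\in D$, we take $s_1=q$. For each $i\ge2$, add an edge between $s_{i-1}$ and $s_i$ with *meeting point* $q$, value $z(s_i,q)$, and cost

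$$
\overline\omega(s_{i-1})\,d(s_{i-1},q)^p+\overline\omega(s_i)\,d(s_i,q)^p.
$$

Let $\Delta$ be the sum of the values of all edges.

**Lemma 14** *We can find in polynomial time a matching $M$ with $\lfloor7\Delta/5\rfloor$ edges and cost at most $6^p\mathsf{Opt}^p$.*

*Proof* The edges at $s$ with meeting point $q\ne s$ have total value at most $2z(s,q)$. At most one edge at $s$ has meeting point $s$, and its value is at most $1/7$. Hence the values at $s$ sum to at most $3/7$.

Multiply all values by $7/5$ and apply Lemma 3. By Lemmas 12(c) and 13, the resulting matching has cost at most

$$
\frac75\sum_{s\in D}\overline\omega(s)\sum_q2z(s,q)\,d(s,q)^p\le\frac{14}5\,2^p\,\mathsf{Opt}^p\le6^p\,\mathsf{Opt}^p.\qquad\square
$$

### 5.2 Construction of $X_0$

Let $X_0$ consist of the points of $D$ not covered by $M$ and the meeting points of the edges of $M$. Then $|X_0|\le|D|-|M|$, and Lemma 14 gives

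$$
\sum_{s\in D}\overline\omega(s)\,d(s,X_0)^p\le6^p\,\mathsf{Opt}^p. \tag{6}
$$

Define $Y:=\{v\in V\mid d(v,X_0)\le\lambda+\varepsilon\}$.

**Lemma 15** $|X_0|<y(Y)+1$.

*Proof* For $s\in D$, let $\mathsf F(s)$ be the union of the sets $h^{-1}(q)$ over all $q$ whose list begins with $s$. These sets are disjoint. By the definition of the edge values,

$$
\sum_{s\in D}x(s,V\setminus\mathsf F(s))=\Delta.
$$

If $s$ is not covered by $M$, then $s\in X_0$, and so $x(s,V\setminus Y)=0$. If $s$ is covered, then Lemmas 12(b) and 13 give $\mathsf K(s)\subseteq Y$, and so $x(s,V\setminus Y)\le1/7$. Consequently,

$$
y(Y)\ge\sum_{s\in D}x(s,\mathsf F(s)\cap Y)\ge|D|-\Delta-\frac27|M|.
$$

Thus $|X_0|-y(Y)\le\Delta-\frac57|M|<\frac57$, because $|M|>7\Delta/5-1$. □

### 5.3 Construction of $X$

Start with $X:=X_0$, and scan $V$ in non-decreasing order of $r$. Add the current point $u$ to $X$ if $d(u,X)>(1+\lambda+\varepsilon)r(u)$. The final set $X$ is $(1+\lambda+\varepsilon)$-feasible.

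**Lemma 16** $|X|\le k$.

*Proof* Let $u$ be an added point. The ball $\mathsf B(u,r(u))$ is disjoint from $Y$, since otherwise

$$
d(u,X_0)\le r(u)+\lambda+\varepsilon\le(1+\lambda+\varepsilon)r(u).
$$

It is also disjoint from $\mathsf B(u',r(u'))$ for every point $u'$ added earlier, since otherwise $d(u,u')\le2r(u)$.

By (4), each of these balls has $y$-value at least 1. Hence at most $k-y(Y)$ points are added, and Lemma 15 gives $|X|<k+1$. □

**Lemma 17** $\mathrm{cost}(X)\le(118/\varepsilon)\,\mathsf{Opt}$.

*Proof* If $u$ is not cheap, then

$$
d(u,X)\le(1+\lambda+\varepsilon)\lambda\le8\le(112/\varepsilon)\,\mathsf C(u).
$$

If $u$ is cheap, then $d(u,X)\le14\,\mathsf C(u)+d(\pi(u),X_0)$. Minkowski's inequality and (6) give $\mathrm{cost}(X)\le(112/\varepsilon+6)\,\mathsf{Opt}$. □

**Theorem 3** *For rational $\lambda\in[1,2]$ and $\varepsilon\in(0,1]$, there is a polynomial-time $(1+\lambda+\varepsilon,118/\varepsilon)$-algorithm for instances of spread at most $\lambda$.*

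*Proof* Every step above takes polynomial time, and $X$ is $(1+\lambda+\varepsilon)$-feasible. Lemmas 16 and 17 bound its size and cost. □

Vakilian and Yalçıner [16] proved that, for every fixed $p$, fair instances admit a polynomial-time $(3,O(1))$-algorithm. Together with this result, our bounds give the following.

**Corollary 1** *Assume P ≠ NP, fix $p$, and consider polynomial-time algorithms for fair instances.*

(a) *A $(\rho,O(1))$-algorithm exists if and only if $\rho\ge3$.*

(b) *Let $\lambda>1$ be rational. For spread at most $\lambda$, the infimum of the $\rho$ that admit a $(\rho,O(1))$-algorithm is $\min\{1+\lambda,3\}$.*

(c) *For $2\le\rho<3$, the infimum of the $\beta$ that admit a $(\rho,\beta)$-algorithm with surplus $\delta$ is $\Theta(\delta^{-1/p})$ as $\delta\to0$.*

*Proof* The lower bounds follow from Theorem 1. The upper bounds follow from [16] for (a), from Theorem 3 and [16] for (b), and from Lemma 11 for (c). □

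## 6 Conclusion

Unless P = NP, individually fair $k$-median and $k$-means in general metrics need distance factor 3 for any constant cost factor, although factor 2 suffices when the cost is ignored. Two threshold values are enough for this separation.

Several questions remain. For spread $\lambda$ with $1<\lambda<2$, our results do not decide the endpoint $\rho=1+\lambda$. For $2\le\rho<3$ without surplus, the proof of Lemma 11 with $\delta=1/k$ gives the cost factor $2(k+1)^{1/p}$, which leaves a gap to Theorem 2. Finally, our reduction does not produce Euclidean instances, so it does not determine the critical distance factor for them.
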